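# Tight Bounds for List-Scanning Algorithms for the Blocking Flow Problem

Claude

*Autonomous unpublished manuscript*

**Summary.** The algorithms of Dinic, Karzanov, Cherkasky and Galil, and their successors based on dynamic trees, read an adjacency list only as far as its first open edge. They move flow along edges, or along paths built by concatenation. We bound the cost of a phase for all algorithms of this kind. With unrestricted capacities and parallel edges allowed, it is $\theta(E\log(2V^2/E))$, and $\theta(V\sqrt E)$ if no paths are built, even for randomized algorithms. With polynomially bounded integer capacities and no paths, the deterministic cost on sparse networks is $V\,2^{\theta(\sqrt{\log V})}$. The lower bounds are for this class only, not for all algorithms.

## 1. Introduction

Dinic [4] reduced the max-flow problem to at most $V$ phases, each of which finds a *blocking flow* in a layered network. Here $V$ and $E$ are the numbers of vertices and edges, and $V\le E\le V^2$. Table 1 lists the successive bounds for one phase.

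**Table 1.** The time for one phase

| Solution | Time | Flow moves along |
|---|---|---|
| Dinic [4] | $VE$ | edges |
| Karzanov [9] | $V^2$ | edges |
| Cherkasky [2] | $V\sqrt E$ | edges |
| Galil [5] | $(VE)^{2/3}$ | paths |
| Galil and Naamad [7] | $E\log^2V$ | paths |
| Sleator and Tarjan [12] | $E\log V$ | paths |
| Goldberg and Tarjan [8] | $E\log(2V^2/E)$ | paths |

Two ideas account for this progress. The first is Karzanov's. Flow may wait at a vertex, so that portions which arrive separately can leave together. Cherkasky found a better order in which to move the waiting flow. The second idea is Galil's *big edge*, a stored path that is crossed in one step. Dynamic trees keep big edges that are themselves made of big edges.

Were big edges really needed to beat Cherkasky? Can some combination of the two ideas execute a phase in linear time? Galil [6] showed that the bounds of several particular algorithms are tight, and Pătraşcu and Demaine [11] showed that dynamic trees need logarithmic time per operation. Neither result answers these questions, because an algorithm that lets flow wait chooses its own sequence of operations.

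We answer both for a class that contains all the solutions in Table 1. We call its members *list algorithms*. They learn the next edge of a vertex only after the present one is saturated or leads to a dead end. They pay one unit for each push along an edge or big edge, and one for each concatenation. All other computation is free. A list algorithm is *plain* if it never concatenates. Exact definitions are in Sect. 2.

**Theorem 1.** *Let $V$ be sufficiently large and $V\le E\le V^2$. For every list algorithm, deterministic or randomized, there is a layered network with at most $V$ vertices and $E$ edges on which its expected cost is $\Omega(E\log(2V^2/E))$. For a plain algorithm the bound is $\Omega(V\sqrt E)$. The capacities are integers of $O(\sqrt E\log E)$ bits. The network has parallel edges, which can be avoided if $E=O(V)$.*

So Cherkasky's algorithm is optimal among plain algorithms, and Goldberg and Tarjan's among all list algorithms. For plain algorithms the large capacities in Theorem 1 are essential.

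**Theorem 2.** *A blocking flow in an acyclic network with integer capacities at most $U$ can be found in time $O(E)+V\,2^{O(\sqrt{\log V})}\log 2U$, by a deterministic plain list algorithm followed by a rounding step.*

Time is measured on a unit-cost RAM with numbers of $O(\log VU)$ bits. For polynomially bounded $U$ the bound is linear when $E\ge V^{1+\varepsilon}$, and almost linear always, although no forest is kept. The factor $2^{O(\sqrt{\log V})}$ cannot be removed by a better order of pushes.

**Theorem 3.** *For every deterministic plain list algorithm there are arbitrarily large layered networks, with $E=O(V)$ and integer capacities at most $V$, on which it makes $V\,2^{\Omega(\sqrt{\log V})}$ pushes.*

Both lower bounds rest on one obstacle. Flow is divided among many long routes, one of which will fail at its far end. To find that route the algorithm has to cross many of the others. The flow that comes back is then divided among routes that have just been crossed, so it cannot travel with the earlier flow. To count concatenations we add the bit-reversal order and the tree over time used in [11].

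The new algorithm guards against the same obstacle. It keeps the waiting flow spread over many vertices, so that little of it can be sent far back unless many vertices close. It uses Karzanov's stacks, and can be viewed as a recursive form of Cherkasky's superlayers in which the boundaries are chosen during the run.

These results concern one phase. The max-flow problem itself is now solved much faster by other methods when capacities are polynomially bounded [1, 13], and we do not improve on those bounds. Sections 3, 4 and 5 prove Theorems 1, 2 and 3. The appendix is a glossary.

## 2. Preliminaries

A network is an acyclic directed graph with positive capacities, a source $s$ that no edge enters, and a sink $t$ that no edge leaves. Parallel edges are allowed. It is *layered* if its vertices are divided into layers so that each edge goes from one layer to the next.

A *preflow* respects the capacities, and at each $v\ne s,t$ the *excess*, inflow minus outflow, is nonnegative. The source is *blocked* if every path from $s$ to $t$ has a saturated edge. A *blocking flow* is a preflow with no excess in which $s$ is blocked. Logarithms are to base 2.

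The edges leaving $v$ form an ordered list $out(v)$. All are initially open, and the first open one is *current*. A vertex other than $t$ is *closed* if it has no current edge, and *open* otherwise. When an edge first becomes current, a *big edge* consisting of that edge alone is created. A *list algorithm* starts with the zero flow and maintains a preflow by four operations.

1. *Close* a current edge that is saturated or has a closed head.
2. *Push:* add the same positive amount to every edge of a big edge, all of whose edges are current.
3. *Return:* reduce the flow on an edge that is current or has a closed head, provided it does not enter $t$.
4. *Join:* create a new big edge by concatenating two existing ones.

The algorithm knows the vertices and their layers, or a topological order. It sees each list, with capacities, up to the current edge, and notices when a list is exhausted. Its *cost* is the number of pushes and joins.

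With integer capacities we let it stop as soon as $s$ is blocked and the total excess is less than 1. This only strengthens the lower bounds. A randomized algorithm must always stop in such a state.

**Fact 1.** A closed edge with an open head is saturated.

Indeed, it was saturated when it was closed, and no return on it has been allowed since.

Each solution in Table 1 is a list algorithm whose cost is at most proportional to its time. A big edge of [5] is built by walking along it, which is one join per edge. In [7, 8, 12], a node of a search tree stands for a path, and recomputing a node takes a constant number of joins. The algorithm of Malhotra, Pramodh Kumar and Maheshwari [10] is not a list algorithm, since it adds up the capacities of entire lists.

Leftover excess can be removed by the standard method of rounding one bit at a time (see [3]).

**Lemma 2.1.** *Let the capacities be integers. Suppose a preflow blocks $s$, has total excess less than 1, takes values that are multiples of $2^{-b}$, and is nonintegral on $F$ edges. Then a blocking flow can be found in time $O(E+(F+V)b)$.*

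*Proof.* Send each excess to $t$ on a dummy edge, and add an edge from $t$ to $s$ to obtain a circulation. Take $\delta=2^{-b},\dots,1/2$ in turn. The edges whose flow is an odd multiple of $\delta$ meet every vertex an even number of times, so they split into undirected cycles. Send $\delta$ around each cycle, in a direction that does not increase the total on the dummy edges.

Every value stays between its original floor and ceiling, and ends as an integer. So saturated edges stay saturated. The total on the dummy edges is still less than 1, and hence is 0. □

## 3. The Lower Bound for Unrestricted Capacities

Let $d$ and $P$ be powers of two with $4\le d\le P$. For $1\le r\le P$ put $n_r=2P-r+1$. Define
$$\sigma_P=4,\qquad \sigma_r=2n_{r+1}\sigma_{r+1}\quad(r<P),$$
$$C_r=\sigma_1+\dots+\sigma_r,\qquad D_r=C_{r-1}+\sigma_r/2,\qquad S=n_1\sigma_1,$$
with $C_0=0$. Since $n_rC_r=D_r+n_{r+1}C_{r+1}$, induction gives
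$$S=D_1+\dots+D_{r-1}+n_rC_r\qquad(1\le r\le P).\tag{1}$$

An edge is *ample* if its capacity is $S+1$. The *thresholds* of a list of parallel edges are the partial sums of their capacities.

The source has one edge, of capacity $S$, to a vertex $a$. There are $2P$ disjoint *lanes*, each with vertices $v_0,\dots,v_d$.

- The list $out(a)$ consists of $P+1$ groups, each with one edge to the first vertex of every lane. The edges of group $r\le P$ have capacity $\sigma_r$. Those of the last group are ample.
- The parallel edges from $v_c$ to $v_{c+1}$ form *link* $c$. Let $\rho(r)$ be obtained by reversing the $\log d$ bits of $(r-1)\bmod d$. Link $c$ has a threshold $C_{r-1}+1$ for each $r\le P$ with $\rho(r)=c$, and ends with an ample edge. We write $e_r$ for the edge that follows the threshold $C_{r-1}+1$.
- The parallel edges from $v_d$ to $t$ are the *exits*. For each $q=1,\dots,P$, one lane has *lifetime* $q$. It has just $q$ exits, with thresholds $D_1,\dots,D_q$. The other $P$ lanes have infinite lifetime. Their exits have thresholds $D_1,\dots,D_P$ and end with an ample edge.

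The network is layered. It has $2P(d+1)+3$ vertices and at most $13P^2$ edges.

We assign the lifetimes to the lanes uniformly at random. Everything else may be known to the algorithm. It suffices to bound the expected cost of a deterministic algorithm, since we can fix the coins of a randomized one and then average.

*Round* $r$ begins when round $r-1$ ends, and ends when the last exit of the lane of lifetime $r$ is closed. The $n_r$ lanes of lifetime at least $r$ are *alive* in round $r$.

**Lemma 3.1.** *Until round $r$ ends, all vertices of the alive lanes are open and at most $C_r$ units enter each such lane. The algorithm completes all $P$ rounds.*

*Proof.* We use induction on time. Suppose more than $C_r$ enters an alive lane. Then a group later than $r$ has been used, so the first $r$ groups are closed. By Fact 1, every alive lane receives at least $C_r$. The lane of lifetime $q<r$ receives at least $D_q$, since its exits are saturated. By (1), more than $S$ leaves $a$, which is impossible.

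It follows that a lane of lifetime greater than $r$ cannot exhaust its exits in round $r$. The lane of lifetime $r$ does so only as the round ends. Every link has an ample edge, so if $v_d$ is open the whole lane is open.

Before round $r$ ends, the flow into $t$ is at most
$$D_1+\dots+D_r+(n_r-1)C_r=S-\sigma_r/2\le S-2 .$$
There is a path of ample edges from $a$ to $t$. So when the algorithm stops, the edge from $s$ is saturated and more than $S-1$ has reached $t$. □

An alive lane is *tested* in round $r$ if its $r$-th exit is closed during that round. This exit cannot have been closed earlier, because $D_r>C_{r-1}$.

**Fact 2.** If a lane is tested in round $r$, then each of its links is crossed by a push in round $r$, and $e_1,\dots,e_r$ have all become current by the end of the round. In a lane alive in round $r$, the edge $e_r$ does not become current before round $r$, and while the lane is alive it is not closed before round $r+d$.

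*Proof.* The flow in a link is at most $C_{r-1}$ when round $r$ begins. At the test it is at least $D_r>C_{r-1}+1$. The next threshold of link $\rho(r)$, if any, is at least $C_{r+d-1}+1$. Now apply Fact 1 and Lemma 3.1. □

**Fact 3.** Given all that happened before round $r$, the number of lanes tested in round $r$ is uniform on $\{1,\dots,n_r\}$.

*Proof.* The algorithm has learned only which lanes have lifetimes less than $r$, and that the lanes tested so far in this round have lifetimes greater than $r$. So the lane of lifetime $r$ is equally likely to be any untested alive lane. The round ends when it is tested. □

By Facts 2 and 3, a plain algorithm makes in expectation at least
$$\sum_{r=1}^P d\,n_r/2\ \ge\ P^2d/2\tag{2}$$
pushes.

We turn to algorithms that join. A *use* is a pair consisting of a big edge and an operation that pushes along it or takes it as an operand of a join. The cost is at least half the number of uses. Big edges made by different joins count as different, even if they describe the same path.

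For $h=2,4,\dots,d/2$, divide the rounds into consecutive *blocks* of $2h$ rounds. A use *belongs* to a block if the big edge was created in the first half of the block and the operation takes place in the second half. A use belongs to at most one block.

**Lemma 3.2.** *The expected number of uses that belong to a block of $2h$ rounds is $\Omega(hP)$.*

*Proof.* Let the halves be $H_1$ and $H_2$, and let $z$ be the last round. Consider three rounds: the last of $H_1$, round $z-1$, and round $z$. By Fact 3, each has conditional probability at least $1/8$ of leaving at most $P/4$ alive lanes untested. So with probability at least $8^{-3}$, at least $P/4$ lanes are tested in all three. We find $h$ uses in each such lane. A path meets only one lane, so different lanes give different uses.

By Fact 2, the edges $e_r$ with $r\in H_1$ become current during $H_1$. The edges $e_r$ with $r\in H_2-\{z\}$ become current during $H_2$, before round $z$. All these edges are current throughout round $z$.

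Fix $r\in H_1$. Some push in round $z$ contains $e_r$. Starting with the pushed big edge, pass repeatedly to the operand that contains $e_r$, and stop at the first big edge $B_r$ that was created before $H_2$. It contains $e_r$, so it was created during $H_1$. It was pushed along or joined during $H_2$. This gives a use that belongs to the block.

It remains to show that the $B_r$ are distinct. Bit reversal turns the bit that distinguishes $H_1$ from $H_2$ into the least significant of the bits that vary within the block. So the links $\rho(H_1)$ and $\rho(H_2)$ alternate along the lane, and $\rho(z)$ is the last of them. Between any two links of $\rho(H_1)$ there is therefore a link $\rho(r')$ with $r'\in H_2-\{z\}$. A push in round $z$ can cross that link only on $e_{r'}$. No big edge created before $H_2$ contains $e_{r'}$. Hence $B_r$ meets only one link of $\rho(H_1)$. □

For each of the $\log d-1$ values of $h$ there are $P/(2h)$ blocks. So the expected cost of any list algorithm is
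$$\Omega(P^2\log d).\tag{3}$$

*Proof of Theorem 1.* Let $P$ be the largest power of two not exceeding $\sqrt E/32$. Let $d$ be the largest power of two not exceeding $\min(P,V/(8P))$. For large $V$ we have $d\ge4$ and $d=\Omega(V/\sqrt E)$, and the network has at most $V$ vertices and $E$ edges. The bounds follow from (2) and (3). The capacities are at most $S+1\le3(4P)^P$.

If $E=O(V)$, decrease $P$ by a constant factor and subdivide every edge, making its second half ample. Keep the middle vertices of the missing exits too, so that the vertex set does not reveal the lifetimes. The proof then applies to the first halves. □

**Corollary 3.3.** *Let $U$ be sufficiently large and $U\le2^{\sqrt E}$. On layered networks with $O(E)$ vertices and edges and integer capacities at most $U$, every list algorithm has worst-case expected cost $\Omega(E\log\log U)$. For plain algorithms the bound is $\Omega(E\log U/\log\log U)$.*

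*Proof.* Let $d=P$ be the largest power of two with $3(4P)^P\le U$. Take $\lceil E/P^2\rceil$ independent copies of the network with common $s$ and $t$, and apply (2) and (3) to each. □

In particular, no list algorithm has linear cost, even for polynomially bounded capacities.

## 4. The New Algorithm

Number the vertices $1,\dots,V$ in topological order. Let
$$K=\max\bigl(256,\,2^{\lceil\sqrt{\log V}\rceil}\bigr),\qquad T_j=K^{j+4},$$
and let $L\ge0$ be least with $T_L\ge V$. Then $L\le\sqrt{\log V}$. Multiply all capacities by $Q=K^{3L+4}$. All amounts will then be integers.

We first saturate and close the edges leaving $s$. Excess that later reaches $s$ or $t$ is *absorbed*. As in Karzanov's algorithm, every push is recorded on a stack at the head of its edge. There are two kinds of *steps*.

1. FORWARD$(v,\mu)$, for open $v$, pushes $\mu$ units along the edges of $out(v)$ in order. It closes edges that are saturated or lead to closed vertices. It stops early if $v$ becomes closed.
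2. BACK$(v,\mu)$, for closed $v$, cancels $\mu$ units of the pushes on the stack of $v$, most recent first.

We regard the excess as divided into portions that can be moved separately. The first lemma limits how far a portion can fall back.

**Lemma 4.1.** *Suppose that from time $\tau$ on only a portion $A$ of the excess is moved.*

(a) *If $A$ is on vertices $\le y$ at time $\tau$, then none of it reaches a vertex $>y$ that was closed at time $\tau$.*

(b) *Suppose $A$ is on open vertices $\ge x$ at time $\tau$, with at most $\lambda$ on each. Let $\Gamma$ be the set of vertices that are $<x$ or were closed at time $\tau$. If $k$ vertices have closed since $\tau$, then at most $k\lambda$ of $A$ is on $\Gamma$.*

*Proof.* Let $a(v)$ be the amount of $A$ at $v$, including what has been absorbed there. Call a push *new* if it was made after $\tau$. Let $i(v)$ and $o(v)$ be the uncancelled amounts of new pushes into and out of $v$. Put $r(v)=a(v)-i(v)+o(v)$.

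At time $\tau$ we have $r=a$. Making or cancelling a new push does not change $r$. An old push into $v$ is cancelled only when $v$ is closed and $i(v)=0$. This transfers part of $r(v)$ to a smaller vertex and leaves $r(v)=a(v)+o(v)\ge0$. So $r$ is nonnegative, has a constant sum, moves only to smaller vertices, and never decreases at an open vertex.

For a vertex as in (a) we have $r(v)=i(v)=0$, so $a(v)=0$.

In (b), a new push into a vertex of $\Gamma$ has its head, and hence its tail, below $x$. Thus $\sum_\Gamma a\le\sum_\Gamma r$. All but $k\lambda$ of the initial value of $r$ was on vertices $\ge x$ that are still open, and it has stayed there. □

The steps are ordered by a recursive routine SPREAD$(j,I)$, where $j$ is the *level* and $I$ is an interval of vertices. A call is handed a portion of the excess, of total size $M\ge K^{3j+4}$, and moves nothing else.

A call *meets* a vertex $v\ne s,t$ when some of its portion is at $v$, initially or on arrival, and is not parked by an enclosing call. It then gives $v$ a *quota*. The quota is 0 for the first $T_j$ vertices of $I$ that it meets, and $\lceil M/T_j\rceil$ for all other vertices. The call *parks* its excess at $v$ until the quota is used up. Enclosing calls park first, from the outermost inward. Parked excess stays in place until the call that parked it ends.

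A met vertex whose quota is used up, or is 0, is *busy* for the call. The part of the portion that is not absorbed, and not parked by the call or an enclosing call, is *loose*.

**Fact 4.** A call of level $j$ has at most $2T_j$ busy vertices. Its loose excess is on busy vertices, and its subcalls meet only its busy vertices.

The aim of a call is to leave little excess loose. A call of level 0 repeats the following at most $2T_0$ times, while there is loose excess. If some closed vertex has loose excess, it applies BACK to all the loose excess of the largest such vertex. Otherwise it applies FORWARD to all the loose excess of the smallest vertex that has any.

A call of level $j\ge1$ works in *passes*. PASS$(A,J)$ takes a portion $A$ of the loose excess and an interval $J$. At first nothing is *held*. While more than $M/K^3$ of $A$ is loose and not held, it hands that part to SPREAD$(j-1,J)$. Whatever this subcall parks is held in place for the rest of the pass. At the end, the loose part of $A$ that is not held is *abandoned*, which means that the present call will not move it again.

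The passes are arranged as in Fig. 1, where "held" refers to the most recent pass. The call quits if it needs more than $40K$ subcalls.

```
        T ← T_{j-1};  PASS(all loose excess, ∅);  y ← V
BLOOP:  Set aside the held excess on open vertices
        Abandon the held excess on closed vertices > y
        If y = 0 go to TURN
        Let J = (y', y] contain T/2 busy vertices (y' = 0 if there are fewer)
        PASS(the remaining held excess, J)
        If nothing is held in J then y ← y'
        Go to BLOOP
TURN:   x ← 1;  A ← all the excess set aside
FLOOP:  Abandon the part of A on closed vertices and on vertices < x
        If x = V+1 STOP
        Let J = [x, x') contain T/2 busy vertices (x' = V+1 if there are fewer)
        PASS(A, J);  A ← the held excess
        If nothing is held in J then x ← x'
        Go to FLOOP
```
**Fig. 1.** SPREAD$(j,I)$ for $j\ge1$

The BLOOP brings the excess back to open vertices, and the FLOOP sweeps it forward. Each subcall receives more than $M/K^3\ge K^{3(j-1)+4}$ units, as required.

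**Fact 5.** A call makes at most $13K$ passes.

*Proof.* Write $T=T_{j-1}$. If a pass ends with excess held in $J$, then some subcall met more than $T$ vertices of $J$. By Fact 4, more than $T/2$ vertices became busy during the pass. This happens at most $2T_j/(T/2)=4K$ times.

Every other pass in a loop moves the boundary past $T/2$ busy vertices or ends the loop. There are at most $4K+1$ of these in each loop. With the initial pass, the total is at most $12K+3$. □

A call of level $j$ is *quiet* if fewer than $K^j$ vertices become closed during it.

**Lemma 4.2.** *A quiet call ends with at most $M/K$ loose excess.*

*Proof.* We use induction on $j$.

*Basis.* No vertex becomes closed. The BACK steps visit closed vertices in decreasing order, and then the FORWARD steps visit open vertices in increasing order. Each step is at a different busy vertex, so $2T_0$ steps leave nothing loose.

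*Induction step.* Fewer than $K$ subcalls are not quiet. A quiet subcall divides the amount still moving in its pass by at least $K$, so a pass has at most three quiet subcalls. By Fact 5, fewer than $40K$ subcalls are made and the call does not quit. All the excess that is loose at the end has therefore been abandoned.

The quota of a subcall is at most $2M/T_{j-1}$. So all the subcalls together park at most
$$\lambda=40K\cdot 2M/T_{j-1}=80M/K^{j+2}$$
on any one vertex. Excess is abandoned in three ways.

(i) At the ends of passes. This accounts for at most $13M/K^2$.

(ii) In the loops, on vertices that closed during the call. This excess was parked there by subcalls, so it amounts to at most $\lambda K^j$. All that the BLOOP abandons is of this kind. Indeed, $y$ moves only past an interval in which nothing is held, and Lemma 4.1(a) excludes the larger vertices that were closed when the pass began. The same is true of what the FLOOP abandons before its first pass, since that excess was set aside on open vertices.

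(iii) After a pass of the FLOOP, on vertices that were closed or smaller than $x$ when the pass began. The pass started with at most $\lambda$ on each vertex, all on open vertices $\ge x$. By Lemma 4.1(b), it loses at most $\lambda$ for each vertex that closes during it. The total is again at most $\lambda K^j$.

These cases are exhaustive, since $x$ also moves only past an interval in which nothing is held. Their sum is at most $173M/K^2\le M/K$. □

The main program hands the entire excess to SPREAD$(L,[1,V])$, and repeats this while the total excess is at least $Q$. It then divides by $Q$ and applies Lemma 2.1.

*Proof of Theorem 2.* The source is closed and the sink is open, so by Fact 1 the source is blocked. Until the rounding, the program is a plain list algorithm.

Since $T_L\ge V$, an outermost call parks nothing. By Lemma 4.2, a quiet one divides the total excess by at least $K$. So there are at most $1+\log EU$ quiet outermost calls, and at most $V/K^L\le K^4$ others. Each makes at most
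$$(40K)^L\cdot2T_0=2\cdot40^LT_L=V\,2^{O(\sqrt{\log V})}$$
steps. The total number of steps is therefore $N=V\,2^{O(\sqrt{\log V})}\log2U$.

Every push saturates its edge or is the last of its step. Every cancellation removes a stack record or is the last of its step. Hence there are $O(E+N)$ pushes and cancellations.

For the bookkeeping, each vertex points to the outermost level at which it is not busy. An arrival then takes constant time, plus a constant for each level at which the vertex becomes busy. A call of level $j$ meets at most $2KT_j$ vertices and keeps a constant number of amounts for each. Choosing its intervals, forming its portions and resetting its pointers take $O(KT_j\log V)$ time. An outermost call contains at most $(40K)^{L-j}$ calls of level $j$. So this work is $V\,2^{O(\sqrt{\log V})}$ per outermost call.

Finally, consider an edge that was never the last one used in a step. It was either unused or saturated by one push, and that push is intact or wholly cancelled. So at most $N$ edges are nonintegral. As $\log Q=O(\log V)$, the rounding takes $O(E+(N+V)\log V)$ time. □

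## 5. The Lower Bound for Small Capacities

In this section $L\ge1$ is a free parameter. Put
$$w=10\cdot2^L,\qquad \mu_j=2(12w^2)^j,\qquad M=\mu_L+1,\qquad g=\lceil60w^2\ln M\rceil .$$

We define *gadgets* $G_j$, each with a first and a last vertex. $G_0$ is a path of $M$ edges of capacity $M+1$. For $j\ge1$, $G_j$ has vertices $a_1,\dots,a_{g+1}$, with $w$ copies of $G_{j-1}$ between $a_i$ and $a_{i+1}$. These copies and $a_i$ form *stage* $i$.

The list $out(a_i)$ consists of $M+1$ groups, each with one unit edge to the first vertex of every copy. The last vertex of each copy has $M+1$ unit edges to $a_{i+1}$. The network consists of $G_L$, with $M$ unit edges from $s$ to its first vertex and an edge of capacity $M+1$ from its last vertex to $t$.

The network is layered and contains $(gw)^L$ copies of $G_0$. Thus $V$ and $E$ are both $\theta(M(gw)^L)$, we have $\log V=O(L^2)$, and the capacities are at most $V$.

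We describe an adversary. Immediately after a push out of the last vertex of a copy, it may *cap* the copy by declaring that the edge just used is the last in its list. The algorithm has not seen beyond that edge. Being deterministic, it behaves in the same way on the network that results from all the cappings.

A gadget is *sound* if neither it nor any gadget containing it has been capped. The adversary will cap at most $2^L=w/10$ copies in each stage.

**Fact 6.** The vertices of a sound $G_0$, and the vertices $a_i$ of any other sound gadget, are open.

*Proof.* Each such vertex has edges of total capacity $M+1$ to another such vertex or to $t$. If it were the first to close, Fact 1 would make these edges carry more than $M$. □

The *input* of a gadget is the flow entering its first vertex, and its *output* is the flow leaving its last vertex. A *challenge* issued to a sound $G_j$ at time $\tau_0$ is *met* at the first time $\tau_1$ when its output exceeds its input at $\tau_0$ by at least $\mu_j$.

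When $G_j$ with $j\ge1$ is challenged, the adversary does the following in every stage. It issues a *first* challenge to each sound copy. When the last of these is met, it caps the copy that met it and issues a *second* challenge to all the other sound copies. When the challenge to $G_j$ is met, it withdraws all challenges pending inside $G_j$.

Only one challenge is issued to $G_L$, at the start. So a gadget has at most one challenge pending at a time, and a copy of $G_j$ receives at most $2^{L-j}$ in all. This gives the promised bound on cappings.

Fix a challenge to $G_j$, $j\ge1$, that is issued at $\tau_0$ and met at $\tau_1$. A stage is *complete* if its first and second challenges have all been issued and met by $\tau_1$.

**Lemma 5.1.** *Suppose stage $i$ is not complete, and the flow entering $a_i$ grows by $X\ge\mu_j$ between $\tau_0$ and $\tau_1$. Then the total excess $Z$ in the stage at $\tau_1$ is at least $X/(6w^2)$.*

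*Proof.* Let $p(\tau)$ be the number of groups of $out(a_i)$ that are entirely closed at time $\tau$. By Facts 1 and 6, the input of a sound copy is between $p(\tau)$ and $p(\tau)+1$. While $p$ grows by $\delta$, only $w(\delta+1)$ unit edges of $out(a_i)$ can gain flow.

Put $\Delta=p(\tau_1)-p(\tau_0)$, $\mu=\mu_{j-1}$ and $Y=Z+\mu+2$. Conservation at $a_i$ gives
$$X\le Z+w(\Delta+1).\tag{4}$$

If a first challenge is unmet at $\tau_1$, its copy contains excess at least $\Delta-1-\mu$. So $\Delta+1\le Y$.

Otherwise a copy was capped at some time $\tau'$, and a second challenge is unmet. Let $\Delta_1=p(\tau')-p(\tau_0)$ and $\Delta_2=p(\tau_1)-p(\tau')$. As before, $\Delta_2+1\le Y$.

The capped copy had input at least $p(\tau')$ at time $\tau'$, and its output never exceeds $p(\tau_0)+\mu+2$. The difference, at least $\Delta_1-\mu-2$, stays in the copy or returns to $a_i$. After $\tau'$, the flow from $a_i$ to the other copies grows by at most $w(\Delta_2+1)$. The flow entering $a_i$ falls by at most $w$, because only current edges can lose flow there. Hence
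$$Z\ge\Delta_1-\mu-2-w(\Delta_2+2),$$
which gives $\Delta_1\le Y+w(Y+1)\le(2w+1)Y$.

In both cases $\Delta+1\le(2w+2)Y$. By (4), $X\le3w^2Y\le3w^2(Z+2\mu)$. Since $2\mu=\mu_j/(6w^2)\le X/(6w^2)$, the lemma follows. □

**Lemma 5.2.** *Between the issuing and the meeting of a challenge to $G_j$, a plain algorithm makes at least $M(1.6\,gw)^j$ pushes inside $G_j$.*

*Proof.* We use induction on $j$. Let $b$ be the input at $\tau_0$.

*Basis.* Each of the $M$ edges carries at most $b$ at $\tau_0$, and more than $b$ at $\tau_1$.

*Induction step.* Let $b+x_i$ be the flow entering $a_i$ at $\tau_1$. Then
$$M\ge x_1\ge\dots\ge x_{g+1}\ge\mu_j,$$
and $x_i-x_{i+1}$ is the excess in stage $i$. At most $b$ entered $a_i$ at $\tau_0$, so this flow has grown by at least $x_i$. By Lemma 5.1, an incomplete stage has $x_{i+1}\le(1-1/(6w^2))x_i$. So at most $6w^2\ln M\le g/10$ stages are incomplete.

In each complete stage, at least $0.9w$ copies meet two challenges in disjoint periods of time. Since $0.9\cdot0.9\cdot2>1.6$, the induction hypothesis gives the bound. □

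*Proof of Theorem 3.* There is always an unsaturated path from the first vertex of $G_L$ to $t$ through sound gadgets. So when the algorithm stops, the edges leaving $s$ are saturated and more than $M-1=\mu_L$ has reached $t$. The challenge to $G_L$ has then been met. By Lemma 5.2 there were $\Omega(1.6^LV)$ pushes, and $L=\Omega(\sqrt{\log V})$. □

## 6. Conclusion

Within the class of list algorithms, and for unrestricted capacities, both lines of Table 1 have reached their end. No order of pushes beats Cherkasky's bound without big edges, and no way of building big edges beats the bound of Goldberg and Tarjan. For polynomially bounded integer capacities, the order of pushes alone gives an almost linear algorithm. For deterministic algorithms it cannot give $V\log^{O(1)}V$.

We have not proved a superlinear lower bound for arbitrary algorithms. An algorithm that reads ahead in the lists, uses edges out of order, or represents paths other than by concatenation escapes our proofs. Theorem 1 shows that an $o(E\log V)$ algorithm for sparse networks must leave the class in some such way.

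Two questions remain inside the class, both for sparse networks with polynomially bounded integer capacities. With big edges the cost lies between $E\log\log V$ and $E\log V$, and we do not know its order. We also do not know whether Theorem 3 holds for randomized algorithms.

## References

1. Chen L, Kyng R, Liu YP, Peng R, Probst Gutenberg M, Sachdeva S (2022) Maximum flow and minimum-cost flow in almost-linear time. Proc 63rd IEEE Symposium on Foundations of Computer Science, 612–623
2. Cherkasky BV (1977) Algorithm of construction of maximal flow in networks with complexity of $O(V^2\sqrt E)$ operations (in Russian). Mathematical Methods of Solution of Economical Problems 7:117–125
3. Cohen E (1995) Approximate max-flow on small depth networks. SIAM J Comput 24:579–597
4. Dinic EA (1970) Algorithm for solution of a problem of maximal flow in a network with power estimation. Soviet Math Dokl 11:1277–1280
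5. Galil Z (1980) An $O(V^{5/3}E^{2/3})$ algorithm for the maximal flow problem. Acta Informatica 14:221–242
6. Galil Z (1981) On the theoretical efficiency of various network flow algorithms. Theor Comput Sci 14:103–111
7. Galil Z, Naamad A (1980) An $O(EV\log^2V)$ algorithm for the maximal flow problem. J Comput System Sci 21:203–217
8. Goldberg AV, Tarjan RE (1990) Finding minimum-cost circulations by successive approximation. Math Oper Res 15:430–466
9. Karzanov AV (1974) Determining the maximal flow in a network by the method of preflows. Soviet Math Dokl 15:434–437
10. Malhotra VM, Pramodh Kumar M, Maheshwari SN (1978) An $O(|V|^3)$ algorithm for finding maximum flows in networks. Information Processing Lett 7:277–278
11. Pătraşcu M, Demaine ED (2006) Logarithmic lower bounds in the cell-probe model. SIAM J Comput 35:932–963
12. Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. J Comput System Sci 26:362–391
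13. Maximum flow and minimum-cost flow in near-linear time (2026). arXiv:2612.21496

## Appendix

**Glossary**

- *abandoned excess* – loose excess that a call will not move again (Sect. 4).
- *alive lane* – a lane whose lifetime is at least the number of the present round (Sect. 3).
- *big edge* – an edge that has been current, or a path made by joining two big edges.
- *busy vertex* – a met vertex at which a call can park nothing more (Sect. 4).
- *capped copy* – a copy whose outgoing list has been cut short by the adversary (Sect. 5).
- *current edge* – the first open edge of a list.
- *held excess* – excess parked by a subcall of the most recent pass (Sect. 4).
- *loose excess* – excess of a call that is neither absorbed nor parked by it or an enclosing call (Sect. 4).
- *plain algorithm* – a list algorithm that makes no joins.
- *quiet call* – a call of level $j$ during which fewer than $K^j$ vertices close (Sect. 4).
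- *sound gadget* – a gadget that is not capped and lies in no capped gadget (Sect. 5).
- *tested lane* – a lane whose $r$-th exit is closed during round $r$ (Sect. 3).
- *use* – a big edge together with a push or join applied to it (Sect. 3).
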